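\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\apool}{\alpha_{\mathrm{pool}}}
\newcommand{\aex}{\alpha_{\mathrm{ex}}}
\newcommand{\aint}{\alpha_{\mathrm{int}}}
\newcommand{\tbar}{\overline{\tau}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Sharp limits to underreaction in communication games under ambiguous noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

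\begin{document}
\maketitle

\begin{abstract}
\noindent
When messages pass through an ambiguous noisy channel, a maxmin receiver with quadratic loss answers every regular word with an action that is no farther from the pooling action than planned (Bauch, 2023). We determine how far this underreaction extends to other losses. Let the state have dimension at least two, and let the loss $\ell$ be an increasing, strictly convex and twice continuously differentiable function of distance. For Euclidean distance, underreaction holds in all games if and only if $r\ell''(r)/\ell'(r)$ stays in $[3-2\sqrt2,\,3+2\sqrt2]$. For $\ell(r)=r^\gamma$ this means $|\gamma-4|\le2\sqrt2$. Outside that range we compute the exact worst-case factor of overreaction. It is approached in three-word equilibria, which are efficient in the case of power losses. If $\gamma$ is large enough or close enough to one, the receiver can overreact to every word of an efficient language. For a $q$-norm with $q\neq2$ and box-shaped state spaces, only the multiples of $r^q$ guarantee underreaction.
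\end{abstract}

\section{Introduction}
\noindent
A listener who starts to doubt a message can be expected to act more like someone who has not heard it. \cite{Bauch} derives this behavior in a common-interest communication game with an ambiguous noisy channel. Before a word arrives, the receiver guards against one worst-case channel for the whole language. Afterwards, they guard against the channel that is worst for the word at hand. The word is called \emph{regular} if that channel is the one under which it most likely arrived by mistake. Bauch's main theorem says that the receiver \emph{underreacts} to regular words: the interim action is at least as close to the pooling action as the planned one.

The model admits any strictly convex norm and any strictly convex loss $\ell$, but the theorem is proved for squared Euclidean distance. The intuition does not seem to need that restriction, and in dimension one it can indeed be dropped. We show that in higher dimensions it can be relaxed only up to a precise point. For the loss $\norm{t-s}_2^\gamma$, underreaction to regular words holds in all games if and only if
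\[
1.17\approx4-2\sqrt2\;\le\;\gamma\;\le\;4+2\sqrt2\approx6.83 .
\]
Thus it is true for the sixth power and false for the seventh. For any other $\gamma>1$, the supremum of the ratio between the interim and the planned reaction is
\[
\frac{\gamma^2}{4\,|\gamma-2|\sqrt{\gamma-1}}>1 .
\]
We approach this value in efficient equilibria with three regular words and a prior with positive density. Theorem \ref{thm:euclid} gives the exact factor for every twice continuously differentiable $\ell$. It is infinite, for instance, for $\ell(r)=r^2+\varepsilon r$, however small $\varepsilon>0$ is.

The failure need not be confined to rare messages. For each $\gamma>4+2\sqrt2$, overreaction can have probability arbitrarily close to one, and for sufficiently extreme exponents it can occur at every word (Theorem \ref{thm:often}). Moreover, the range of admissible losses depends on the geometry. Under a $q$-norm with $q\ne2$ and on box-shaped state spaces, it shrinks to the multiples of $r^q$ (Theorem \ref{thm:q}).

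The reason is that doubt pushes the receiver towards actions that perform better under the prior, and these need not be closer to the pooling action. The curvature of the prior's loss turns the push away from the direction of the pooling action. The curvature of the loss given the word turns it again. If the two turns add up to more than a right angle, a more sceptical receiver takes a more extreme action.\\

The game combines the Voronoi languages of \cite{JMR} with the channel of \cite{BBK}. Preferences are those of \cite{GS}, and beliefs are updated prior by prior as in \cite{Pires}. The closest result is Theorem 1 of \cite{Bauch}. We know of no earlier comparison of the two replies under a non-quadratic loss. \cite{ENS} describe underreaction through the weight that beliefs give to the prior. In that sense it survives for every loss (Lemma \ref{lem:saddle}), so our results say when it can be read off the size of an action.

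Our upper bound combines known ideas. The largest angle by which a positive definite matrix turns a vector is its operator angle \citep{Gustafson}. The number $3+2\sqrt2$ is the largest bound on the condition numbers of two such matrices that forces $AB+BA$ to be positive semidefinite, cf.\ \cite{Strang}. For power losses, the angle estimate \eqref{eq:cone} below is essentially the inequality of \cite{LP}. \citet[Proposition 4.1]{KS} locate the minimizer of a sum of two convex functions by adding two angle bounds, as we do. \cite{ZGH} characterize the possible minimizers when each summand has given constants of smoothness and strong convexity. Those papers can choose the summands freely within a class. Here, both must be expectations of one given loss, and they must come from the cells of an equilibrium language whose words are regular. Our main contribution is the construction of games that meet these requirements and still exhaust the bound.\\

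Section \ref{sec:model} recalls the model and Section \ref{sec:eq} describes best replies for general losses. Section \ref{sec:main} states the results and gives an example. Section \ref{sec:concl} discusses their scope. Proofs are collected in the Appendix.

\section{Model}\label{sec:model}
\noindent
A \emph{loss} consists of a strictly convex norm $\norm{\cdot}$ on $\R^L$ and a continuous, strictly increasing, strictly convex function $\ell\colon[0,\infty)\to\R$. We normalize $\ell(0)=0$ and assume throughout that $\ell$ is $C^2$ on $(0,\infty)$. The function $\phi(x)=\ell(\norm{x})$ is even and strictly convex. For a finite measure $\nu$ with compact support we write
\[
F_\nu(s)=\int\phi(s-t)\,\nu(\mathrm{d}t).
\]
The Euclidean norm is denoted by $|\cdot|$.

A \emph{game} specifies a compact convex state space $T\subseteq\R^L$ with non-empty interior, a prior $\mu_0$ with positive density on $T$, and a finite set $W$ of words. It also specifies a set $\cP=[\underline p,\overline p]\subseteq(0,1)$ of error probabilities and a non-empty compact set $\cG\subseteq\Delta(W)$ of error distributions.

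The sender sees $t\in T$ and sends $\pi(t)$, where the measurable map $\pi\colon T\to W$ is the \emph{communication device}. With probability $p$ the word is replaced by an independent draw from $G$. The receiver sees the resulting word $w$ and takes an action $\alpha(w)\in T$. Both agents lose $\phi(t-\alpha(w))$. They know only that $(p,G)\in\cP\times\cG$, and they minimize their worst-case expected loss.

Put $F_0=F_{\mu_0}$. Its minimizer on $T$ is the \emph{pooling action} $\apool$. Given $\pi$, let $m_w$ be the prior mass of the cell $\pi^{-1}(w)$. The word $w$ is \emph{used} if $m_w>0$, and $F_w$ then denotes the expected loss conditional on its cell.

\section{Equilibrium Analysis}\label{sec:eq}

\subsection{Best Replies}
\noindent
The common ex-ante loss is
\begin{equation}\label{eq:U}
U(\pi,\alpha)=\max_{(p,G)\in\cP\times\cG}\ \sum_{w}\Big[(1-p)\,m_wF_w(\alpha(w))+p\,G(w)F_0(\alpha(w))\Big],
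\end{equation}
where $m_wF_w=0$ for unused words. The sender's best reply is to send a word whose action is nearest to the state. This is required almost surely at the ex-ante stage and in every state at the interim stage.

The receiver's \emph{ex-ante reply} $\aex$ minimizes $U(\pi,\cdot)$. For a used word $w$, the \emph{interim reply} $\aint(w)$ minimizes
\begin{equation}\label{eq:int}
s\mapsto\max_{(p,G)\in\cP\times\cG}\frac{F_w(s)+\tau_w(p,G)F_0(s)}{1+\tau_w(p,G)},
\qquad \tau_w(p,G)=\frac{p\,G(w)}{(1-p)\,m_w}.
\end{equation}
Here $\tau_w(p,G)$ is the odds that $w$ came from an error. Unused words are answered with $\apool$. With this convention, strict convexity makes both replies unique, cf.\ \citet[Proposition 1]{Bauch}.

An \emph{ex-ante} or \emph{interim equilibrium} is a pair of mutual best replies at the respective stage. An \emph{efficient equilibrium} is a pair $(\pi,\alpha)$ that minimizes $U$. One exists because
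\[
V(\alpha)=\min_\pi U(\pi,\alpha)=\max_{p,G}\Big[(1-p)\int\min_w\phi(t-\alpha(w))\,\mu_0(\mathrm{d}t)+p\sum_wG(w)F_0(\alpha(w))\Big]
\]
is continuous on $T^W$.

\subsection{Regular Words}
\noindent
Fix $\pi$ and a used word $w$. Let $\overline G(w)=\max_{G\in\cG}G(w)$, and define
\[
\beta_w(\tau)=\argmin_{s\in T}\,\big[F_w(s)+\tau F_0(s)\big],\qquad
\tbar_w=\frac{\overline p\,\overline G(w)}{(1-\overline p)\,m_w}.
\]
Thus $\beta_w(\tau)$ is the action of a Bayesian with error odds $\tau\ge0$, and $\tbar_w$ is the largest odds the receiver entertains.

\begin{definition}
A used word $w$ is \emph{regular} if $\aint(w)=\beta_w(\tbar_w)$. It is \emph{strictly regular} if $F_w<F_0$ at the point $\beta_w(\tbar_w)$. A device is \emph{fully regular} if all words are used and strictly regular.
\end{definition}

Under quadratic loss the first notion is Definition 4 of \cite{Bauch}. A strictly regular word is regular: at $s=\beta_w(\tbar_w)$ the maximum in \eqref{eq:int} is attained by $\tbar_w$, and every other action does worse against those odds. The ex-ante reply lies on the same curve $\beta_w$.

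\begin{lem}\label{lem:saddle}
For every device there are $p^*\in\cP$ and a maximizer $G^*$ of $\sum_wG(w)F_0(\aex(w))$ over $\co\cG$ such that, for all used words,
\[
\aex(w)=\beta_w(\tau_w^*),\qquad \tau_w^*=\tau_w(p^*,G^*)\le\tbar_w .
\]
Moreover, $F_0(\beta_w(\tau))$ is non-increasing in $\tau$.
\end{lem}

So for every loss, the interim reply to a regular word gives at least as much weight to the prior as the plan did. It minimizes
\begin{equation}\label{eq:sum}
H_w+(\tbar_w-\tau_w^*)F_0,\qquad\text{where } H_w=F_w+\tau_w^*F_0 .
\end{equation}
The function $H_w$ is minimized by $\aex(w)$, and $F_0$ by $\apool$. If $L=1$, convexity places $\aint(w)$ between these two actions. From now on we assume $L\ge2$.

\section{Dynamic Inconsistency}\label{sec:main}
\noindent
As in \cite{Bauch}, we always compare the two replies to one and the same device.

\begin{definition}
The receiver \emph{overreacts} to $w$ if $\norm{\aint(w)-\apool}>\norm{\aex(w)-\apool}$, and \emph{underreacts} otherwise. The \emph{overreaction factor} $\rho$ of a loss is the smallest $c\ge1$ such that
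\[
\norm{\aint(w)-\apool}\le c\,\norm{\aex(w)-\apool}
\]
for all games, all devices and all regular words. If there is no such $c$, then $\rho=\infty$.
\end{definition}

Bauch's theorem gives $\rho=1$ for $\phi=|\cdot|^2$.

\subsection{Euclidean Distance}
\noindent
Define the \emph{relative curvature} $k$, its extreme value $K\in[1,\infty]$ and an angle $\theta\in[0^\circ,90^\circ]$ by
\[
k(r)=\frac{r\ell''(r)}{\ell'(r)},\qquad K=\sup_{r>0}\max\Big\{k(r),\frac1{k(r)}\Big\},\qquad \sin\theta=\frac{K-1}{K+1},
\]
with $1/0=\infty$, and $\theta=90^\circ$ if $K=\infty$. Quadratic loss has $\theta=0$, and the interim reply to a regular word then lies on the segment from $\apool$ to $\aex(w)$. In general the segment widens to a region bounded by circular arcs.

\begin{proposition}\label{prop:angle}
Let the norm be Euclidean and $K<\infty$. For a regular word $w$, put $x=\aint(w)-\apool$ and $y=\aex(w)-\aint(w)$. If $x$ and $y$ are non-zero, then $\angle(x,y)\le2\theta$.
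\end{proposition}

If $\theta\le45^\circ$, this gives $|x+y|^2\ge|x|^2+|y|^2$. The interim action is then strictly closer to $\apool$ whenever it differs from the plan. Our main result shows that the bound implied by Proposition \ref{prop:angle} cannot be improved for any loss, even in equilibrium.

\begin{thm}\label{thm:euclid}
Let $L\ge2$ and let the norm be Euclidean. Then
\[
\rho=\begin{cases}
1,& K\le3+2\sqrt2,\\[1mm]
\dfrac{(K+1)^2}{4(K-1)\sqrt K},&3+2\sqrt2<K<\infty,\\[3mm]
\infty,&K=\infty .
\end{cases}
\]
Whenever $1\le c<\rho$, there is a game with three words, $\cP=\{p\}$ and $\cG=\Delta(W)$ that has an ex-ante equilibrium and an interim equilibrium with the following property: the device is fully regular, and some word $w$ satisfies
\[
|\aint(w)-\apool|>c\,|\aex(w)-\apool|>0 .
\]
If $\ell(r)=r^\gamma$, the game can be chosen so that every efficient equilibrium has this property.
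\end{thm}

For a power loss we have $k\equiv\gamma-1$, which yields the range announced in the introduction.

\begin{cor}
Let $L\ge2$ and $\phi=|\cdot|^\gamma$ with $\gamma>1$. If $|\gamma-4|\le2\sqrt2$, then $\rho=1$. Otherwise $\rho=\gamma^2/\big(4|\gamma-2|\sqrt{\gamma-1}\big)>1$.
\end{cor}

The losses with $\rho=1$ form a convex cone, so $r^2+r^6$ is among them. On the other hand, integrating $1/K\le k\le K$ gives
\begin{equation}\label{eq:growth}
(R/r)^{1/K}\le\ell'(R)/\ell'(r)\le(R/r)^K\qquad(0<r<R)
\end{equation}
whenever $K<\infty$. Hence $\rho=\infty$ if the marginal loss is positive at zero, is bounded, or grows faster than every power. Examples are $r^2+\varepsilon r$, $\sqrt{1+r^2}-1$ and $\cosh r-1$.

\subsection{Overreaction need not be rare}
\noindent
In the games behind Theorem \ref{thm:euclid}, the critical word is seldom sent. If we ask only for overreaction and not for the extremal factor, this can be avoided for the following exponents.

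\begin{thm}\label{thm:often}
Let $L\ge2$ and $\phi=|\cdot|^\gamma$.
\begin{enumerate}[(a)]
\item Let $\gamma>4+2\sqrt2$ and $\varepsilon>0$. There is a three-word game such that, in every efficient equilibrium, the device is fully regular and the receiver overreacts to a word that arrives with probability at least $1-\varepsilon$ under every $(p,G)\in\cP\times\cG$.
\item Let $\gamma$ be sufficiently large or sufficiently close to $1$. There is a three-word game such that, in every efficient equilibrium, the device is fully regular and the receiver overreacts to all three words.
\end{enumerate}
\end{thm}

\subsection{Other Norms}
\noindent
Let $\norm{x}_q=(\sum_i|x_i|^q)^{1/q}$. A \emph{box} is a product of compact intervals.

\begin{thm}\label{thm:q}
Let $L\ge2$ and let the norm be $\norm{\cdot}_q$ with $1<q<\infty$ and $q\ne2$. The receiver underreacts to all regular words, for all devices and all games on boxes, if and only if $\ell$ is a multiple of $r^q$. For every other $\ell$ there is a three-word game on a cube such that, in every efficient equilibrium, the device is fully regular and the receiver overreacts to some word.
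\end{thm}

In particular, squared distance guarantees underreaction under no $q$-norm other than the Euclidean one.

\subsection{Example}

\begin{example}\label{ex}
Let $T=[-20,20]^2$ and $\phi=|\cdot|^{10}$, so that $K=9$ and $\rho=25/24$. For small $\delta>0$, there are two ordinary states $\pm(9,-13)$, each with probability $(1-\delta)/2$. There are also two exceptional states $(24\delta,0)\pm(3,-1)$, each with probability $\delta/2$. Let $W=\{-,\circ,+\}$, $\cG=\Delta(W)$ and $\cP=\{p\}$ with $p/(1-p)=7\cdot5^{-10}\,\delta$.

The efficient language gives each ordinary state its own word and uses the third word, $\circ$, for the exceptional states. As $\delta\to0$,
\[
\apool=o(\delta),\qquad \aex(\circ)=\delta\,(24,0),\qquad \aint(\circ)=\delta\,(24,7)+o(\delta).
\]
Ex ante, the worst errors are those that trigger an extreme action, so the receiver plans to take $\circ$ at face value. On hearing $\circ$, they fear that the state is ordinary after all. The best hedge is a step sideways, which increases the distance from the pooling action from about $24\delta$ to about $25\delta$. Lemma \ref{lem:smooth} carries the example over to priors with positive density.
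\end{example}

\section{Conclusion \& Discussion}\label{sec:concl}
\noindent
Under any loss, a receiver who hears a regular word trusts it no more than planned. We have determined when this must show up as a smaller reaction, for Euclidean distance and for $q$-norms on boxes. Beyond the thresholds, an action that is more extreme than planned is no evidence of increased trust.

These are worst-case statements about ratios. Our priors concentrate near a few points, and the gap between the two replies is small compared with the spread of the states. We do not know the thresholds for log-concave priors in equilibrium, or for equilibria with two words. For Euclidean losses other than powers, we do not claim that $\rho$ is always approached by efficient equilibria. Theorem \ref{thm:often}(b) also leaves open the exact set of exponents for which every word can be overreacted to.

\appendix
\setcounter{lem}{0}
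\renewcommand{\thelem}{\Alph{section}\arabic{lem}}

\section{Proofs and Calculations}

\begin{proof}[Proof of Lemma \ref{lem:saddle}]
The set $Z=\{pG: p\in\cP,\ G\in\co\cG\}$ is compact and convex, and $p$ is the sum of the coordinates of $pG$. The sum in \eqref{eq:U} is therefore affine in $pG\in Z$, and its maximum over $Z$ is $U(\pi,\alpha)$. It is also continuous and convex in $\alpha\in T^W$. By the minimax theorem, $\aex$ forms a saddle point with some $p^*G^*\in Z$. Optimality of $\aex$ against $p^*G^*$, word by word, gives $\aex(w)=\beta_w(\tau_w^*)$. Optimality of $p^*G^*$ gives the claim on $G^*$. Clearly $\tau^*_w\le\tbar_w$.

For $\tau<\tau'$, adding the optimality inequalities of $\beta_w(\tau)$ and $\beta_w(\tau')$ against each other gives $(\tau'-\tau)\big[F_0(\beta_w(\tau'))-F_0(\beta_w(\tau))\big]\le0$.
\end{proof}

\subsection*{The upper bound}
\noindent
Let the norm be Euclidean. For a unit vector $e$, let $S_e=2ee^\top-I$, which is an orthogonal matrix. The Hessian of $\phi$ at $re$ has eigenvalue $\ell''(r)$ along $e$ and $\ell'(r)/r$ on $e^\perp$. Hence
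\begin{equation}\label{eq:hess}
D^2\phi(re)=d(r)\big(I+\sigma(r)S_e\big),\qquad
\sigma(r)=\frac{k(r)-1}{k(r)+1},\quad d(r)=\frac{(k(r)+1)\ell'(r)}{2r}>0,
\end{equation}
and $\sup_r|\sigma(r)|=\sin\theta$.

\begin{lem}\label{lem:turn}
Let $L\geq 2$, $h\ne0$ and $|\sigma|<1$. As $e$ runs through the unit vectors, $(I+\sigma S_e)h$ runs through the sphere with center $h$ and radius $|\sigma||h|$. The directions so obtained are exactly those at an angle of at most $\arcsin|\sigma|$ from $h$.
\end{lem}

\begin{proof}
We have $|S_eh|=|h|$. Conversely, let $|h'|=|h|$. Then $S_eh=h'$ for $e=(h+h')/|h+h'|$, or for any $e\perp h$ if $h'=-h$. A ray from the origin meets the sphere exactly when its angle with $h$ is at most $\arcsin|\sigma|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:angle}]
By \eqref{eq:growth}, $\ell'(r)\to0$ as $r\to0$, so $\phi$ is $C^1$ on $\R^L$. For $h\ne0$ consider the closed convex cone $\Gamma(h)=\{g:\langle g,h\rangle\ge|g||h|\cos\theta\}$. By \eqref{eq:hess} and Lemma \ref{lem:turn}, $D^2\phi(s)h\in\Gamma(h)$ for all $s\ne0$. Integration along the segment from $s$ to $s+h$ yields
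\begin{equation}\label{eq:cone}
\nabla\phi(s+h)-\nabla\phi(s)\in\Gamma(h)
\end{equation}
if the segment avoids the origin, and by continuity for all $s$. Integrating over states shows that \eqref{eq:cone} also holds for $F_0$ and $H_w$ in place of $\phi$.

Projecting an action onto $T$ does not increase its distance to any state. Thus the minimizers on $T$ of $F_0$, $H_w$ and \eqref{eq:sum} are minimizers on $\R^L$, and the respective gradients vanish there. Let $g=\nabla F_0(\aint(w))$. Since $x\ne0$ we have $g\ne0$, and since $y\ne0$ we have $\tau_w^*<\tbar_w$. Now
\begin{align*}
g&=\nabla F_0(\aint(w))-\nabla F_0(\apool)\in\Gamma(x),\\
(\tbar_w-\tau^*_w)\,g&=\nabla H_w(\aex(w))-\nabla H_w(\aint(w))\in\Gamma(y).
\end{align*}
Therefore $\angle(x,y)\le\angle(x,g)+\angle(g,y)\le2\theta$.
\end{proof}

\subsection*{From finitely many states to positive densities}
\noindent
The next two lemmas hold for every loss. An \emph{atomic game} is defined like a game, except that its prior has finite support in the interior of $T$. Section \ref{sec:eq} applies to it unchanged.

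We call a device $\pi$ of an atomic game \emph{strict} if it is fully regular and, for both $\alpha=\aex$ and $\alpha=\aint$, each atom $t$ is strictly closer to $\alpha(\pi(t))$ than to the action of any other word. We call it \emph{uniquely efficient} if, in addition, $\cG$ is invariant under permutations of $W$ and every minimizer of $V$ is a relabeling of $\aex$. The \emph{data} of a device are $\apool$, $\aex$, $\aint$ and the masses $m_w$.

\begin{lem}\label{lem:smooth}
Let $\pi$ be a strict device of an atomic game and let $\varepsilon>0$. The prior can be replaced by one with positive density so that there are an ex-ante and an interim equilibrium whose devices are fully regular and have data within $\varepsilon$ of those of $\pi$. If $\pi$ is uniquely efficient, we can also arrange that every efficient equilibrium has these properties after relabeling.
\end{lem}

\begin{proof}
For large $n$, spread each atom uniformly over the ball of radius $1/n$ around it. Mix the result with the uniform distribution on $T$, giving the latter weight $1/n$. Call this prior $\mu_n$.

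The actions $\aex(w)$ are distinct by strictness. Choose pairwise disjoint closed balls around them, intersect them with $T$, and let $N\subseteq T^W$ be their product. If the balls are small, each atom $t$ has a neighborhood whose points are strictly closest to $\alpha(\pi(t))$, for all $\alpha\in N$.

Take any sequence $\alpha_n\in N$, and let $\pi_n$ be a sender's best reply to $\alpha_n$ under $\mu_n$. For large $n$, the mass spread around $t$ is assigned to $\pi(t)$. So the cell masses converge to $m_w$. Since $\phi$ is uniformly continuous on $T-T$, the prior and conditional losses converge uniformly on $T$ to $F_0$ and $F_w$. The objectives that define $\apool$, $\aex$, $\aint(w)$ and $\beta_w(\tbar_w)$ thus converge uniformly on compact sets. Their limits have unique minimizers, so the minimizers converge. We have shown:
\begin{quote}
$(*)$ The data of $\pi_n$ converge to those of $\pi$, and $\pi_n$ is eventually fully regular.
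\end{quote}

For $\alpha\in N$, let $\Phi_n(\alpha)$ be the ex-ante reply under $\mu_n$ to the device that sends a nearest word, with ties broken in a fixed order. As the sequence in $(*)$ was arbitrary, $\Phi_n(N)\subseteq N$ for large $n$. Ties form a null set. Indeed, for $s\ne s'$, strict convexity makes $t\mapsto\phi(t-s)-\phi(t-s')$ strictly increasing along each line with direction $s'-s$, and Fubini's theorem applies. By dominated convergence and the maximum theorem, $\Phi_n$ is continuous. Brouwer's theorem gives a fixed point, that is, an ex-ante equilibrium, and $(*)$ applies to it. The same argument with $\aint$ in place of $\aex$ gives the interim equilibrium.

Finally, the functions $V_n$ belonging to $\mu_n$ converge uniformly to $V$. If $\pi$ is uniquely efficient, then for large $n$ every minimizer of $V_n$ lies in $N$ after relabeling. Hence $(*)$ applies to every sequence of efficient equilibria.
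\end{proof}

\subsection*{The extremal games}

\begin{lem}\label{lem:three}
Let $x,y,v\in\R^L\setminus\{0\}$. Let $\nu$ be a finitely supported probability measure and let $z$ minimize $F_\nu$ on $\R^L$. Assume:
\begin{enumerate}[(i)]
\item $\phi$ is $C^2$ near $v$ and near the atoms of $\nu$, and the matrices $A=\int D^2\phi\,\mathrm{d}\nu$ and $B=D^2\phi(v)$ are positive definite;
\item $By=\tau Ax$ for some $\tau>0$;
\item $\norm z>2\norm v$, and all atoms of $\nu$ lie in $\{\lambda z:\lambda>1/2\}$.
\end{enumerate}
Then for all small $\delta>0$ there is an atomic game on a cube, with $W=\{-,\circ,+\}$, $\cP=\{p\}$ and $\cG=\Delta(W)$, that has a strict device with
\[
\apool=o(\delta),\qquad\aint(\circ)=\delta x+o(\delta),\qquad\aex(\circ)=\delta(x+y).
\]
If $\nu$ is the point mass at $z$ and $\norm z>3\norm v$, the device is uniquely efficient.
\end{lem}

\begin{proof}
Let $T$ be a cube centered at $0$ whose interior contains $v$, $z$ and the atoms of $\nu$. Put $s_\delta=\delta(x+y)$. The prior gives mass $(1-\delta)/2$ to $\nu$, mass $(1-\delta)/2$ to its image under $t\mapsto-t$, and mass $\delta/2$ to each of the \emph{inner atoms} $s_\delta\pm v$. The device $\pi$ assigns $+$, $-$ and $\circ$ to these three groups. Choose $p$ with $p/(1-p)=\delta\tau$. Then
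\[
\tbar_\circ=\tau,\qquad \tbar_\pm=\frac{2\delta\tau}{1-\delta}\to0 .
\]

\emph{Expansions.} Let $f(s)=\frac12[F_\nu(s)+F_\nu(-s)]$ and $h(s)=\frac12[\phi(s-v)+\phi(s+v)]$. Both are even and strictly convex. They are $C^2$ near $0$, and at $0$ their gradients vanish and their Hessians are $A$ and $B$. We have $F_\circ=h(\cdot-s_\delta)$ and $F_0=(1-\delta)f+\delta F_\circ$. The gradients of these two functions are $C^1$ in $(s,\delta)$ near $(0,0)$, with
\[
\nabla F_0(s)=As+o(|s|+\delta),\qquad \nabla F_\circ(s)=B\big(s-\delta(x+y)\big)+o(|s|+\delta).
\]
The implicit function theorem gives $\apool=o(\delta)$ and
\[
\beta_\circ(\tau)=\delta(B+\tau A)^{-1}B(x+y)+o(\delta)=\delta x+o(\delta),
\]
where the last step uses (ii). Since $\tau^*_\pm\le\tbar_\pm\to0$, both $\aex(\pm)$ and $\beta_\pm(\tbar_\pm)$ converge to $\pm z$.

\emph{Regularity.} In the limit $\delta\to0$, strict regularity of $\circ$ reads $h(0)<f(0)$. This holds because every atom of $\nu$ has norm greater than $\norm z/2>\norm v$. For $\pm$ it reads $F_\nu(z)<f(z)$, which holds because $F_\nu(z)<F_\nu(-z)$. So $\pi$ is fully regular for small $\delta$, and $\aint(w)=\beta_w(\tbar_w)$ for all $w$.

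\emph{The plan.} By Lemma \ref{lem:saddle}, $F_0(\aex(\circ))\le F_0(\beta_\circ(0))=F_0(s_\delta)$, which tends to $f(0)$. In contrast, $F_0(\aex(\pm))\to f(z)>f(0)$. Hence $G^*(\circ)=0$ and $\aex(\circ)=s_\delta$ for small $\delta$.

\emph{Strictness.} Both replies converge to $(-z,0,z)$. By (iii), the atoms of $\nu$ are strictly closest to $z$, their mirror images to $-z$, and the points $\pm v$ to $0$. So $\pi$ is strict for small $\delta$.

\emph{Efficiency.} Let $\nu$ be the point mass at $z$ with $\norm z>3\norm v$, and let $\alpha$ minimize $V$. As $V(\alpha)\le V(\aex)\to0$, we can relabel so that $\alpha(\pm)$ is an action nearest to $\pm z$, and then $\alpha(\pm)\to\pm z$.

Consider replacing $\alpha(\circ)$ by $s_\delta$. This does not raise the loss at $\pm z$. It does not raise the error term $p\max_wF_0(\alpha(w))$ either, because $F_0(s_\delta)<F_0(\alpha(+))$ for small $\delta$. After the replacement, each inner atom loses at most $\ell(\norm v)$. By optimality, the two inner atoms lose at most $\ell(\norm v)$ on average under $\alpha$. So each loses at most $2\ell(\norm v)\le\ell(2\norm v)$ and lies within distance $2\norm v$ of some action. Its distance from $\alpha(\pm)$ is at least $\norm z-\norm v-o(1)>2\norm v$. Its nearest action is therefore $\alpha(\circ)$.

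Thus $\pi$ is a best reply to $\alpha$. The pair $(\pi,\alpha)$ then minimizes $U$, which forces $\alpha=\aex$.
\end{proof}

In the next two proofs we use that $\{r:k(r)>0\}$ is open and dense in $(0,\infty)$, because $\ell$ is $C^2$ and strictly convex.

\begin{proof}[Proof of Theorem \ref{thm:euclid}]
For $K<\infty$ we have $\cos\theta=2\sqrt K/(K+1)$. So $\theta\le45^\circ$ is equivalent to $K\le3+2\sqrt2$, and the middle expression in the theorem equals $1/\sin2\theta$.

\emph{Upper bound.} Let $K<\infty$ and take $x,y$ as in Proposition \ref{prop:angle}. We must bound $|x|$ in terms of $|x+y|$, and we may assume $x,y\neq0$. Put $\omega=\angle(x,y)\le2\theta$. If $\omega\le90^\circ$, then $|x+y|\ge|x|$. Otherwise $\theta>45^\circ$ and $|x+y|\ge|x|\sin\omega\ge|x|\sin2\theta$.

\emph{Lower bound.} Let $\theta>45^\circ$ and fix $\omega\in(90^\circ,2\theta)$. Choose non-zero $x,y$ with $\angle(x,y)=\omega$ and $y\perp x+y$, so that $|x|/|x+y|=1/\sin\omega$. The vector $g=x/|x|+y/|y|$ makes the angle $\omega/2$ with each of $x$ and $y$. The set
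\[
O=\{r>0:\ k(r)>0,\ |\sigma(r)|>\sin(\omega/2)\}
\]
is open and non-empty, and $|\sigma|<1$ on $O$. For any $r\in O$, equation \eqref{eq:hess} and Lemma \ref{lem:turn} provide a vector $v$ with $|v|=r$ such that $B=D^2\phi(v)$ is positive definite and $By$ is a positive multiple of $g$. It remains to choose $r$ and $\nu$ so that $Ax$ is a positive multiple of $g$ and the other assumptions of Lemma \ref{lem:three} hold.

\emph{Case 1: $O$ is unbounded.} Choose $r,R\in O$ with $R>3r$. By Lemma \ref{lem:turn} there is a vector $z$ with $|z|=R$ such that $D^2\phi(z)x$ is a positive multiple of $g$. Let $\nu$ be the point mass at $z$. Lemma \ref{lem:three} applies, including its last sentence. Power losses fall under this case, since for them $O=(0,\infty)$.

\emph{Case 2: $O$ is bounded.} Beyond $\sup O$, the inequality $|\sigma|\le\sin(\omega/2)<1$ holds on a dense set and hence everywhere. So $k$ is bounded there by some $K_0<\infty$. Choose $r<R$ in $O$. We add a remote atom that moves the minimizer of $F_\nu$ outwards but barely affects the Hessian at the origin.

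For a unit vector $e$ and large $M$, let $\nu$ put weights on $Re$ and $Me$ in the proportion
\[
1:\eta,\qquad\eta=\frac{\ell'(r)}{\ell'(M-r-R)} .
\]
The gradient of $F_\nu$ at $(r+R)e$ is proportional to $[\ell'(r)-\eta\,\ell'(M-r-R)]e=0$. Hence $z=(r+R)e$, and (iii) follows from $r<R$. By \eqref{eq:hess}, $A$ is a positive multiple of $I+\sigma_MS_e$, where
\[
\sigma_M=\frac{d(R)\sigma(R)+\eta\,d(M)\sigma(M)}{d(R)+\eta\,d(M)}
\]
does not depend on $e$. Integrating $k\le K_0$ between $M-r-R$ and $M$ gives
\[
\eta\,d(M)\le\ell'(r)\,\frac{K_0+1}{2M}\Big(\frac{M}{M-r-R}\Big)^{K_0}\longrightarrow0\qquad(M\to\infty).
\]
Thus $\sigma_M\to\sigma(R)$. Fix $M$ with $\sin(\omega/2)<|\sigma_M|<1$. Then choose $e$ by Lemma \ref{lem:turn} so that $Ax$ is a positive multiple of $g$. Lemma \ref{lem:three} applies.

In both cases we obtain strict devices with
\[
\frac{|\aint(\circ)-\apool|}{|\aex(\circ)-\apool|}\longrightarrow\frac1{\sin\omega}\qquad(\delta\to0).
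\]
As $\omega\uparrow2\theta$, the right-hand side tends to the claimed value of $\rho$, which is $\infty$ if $\theta=90^\circ$. Given $c$ below that value, fix $\omega$ and then $\delta$ so that the ratio exceeds $c$, and apply Lemma \ref{lem:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:q}]
\emph{Sufficiency.} If $\ell$ is a multiple of $r^q$, then $F_0$ and $H_w$ are sums of strictly convex functions of one coordinate each. On a box they are minimized coordinate by coordinate, and so is \eqref{eq:sum}. Each coordinate of $\aint(w)$ thus lies between those of $\apool$ and $\aex(w)$. This implies underreaction.

\emph{Necessity.} Let $\norm u_q=1$ with all $u_i>0$. Put $u^*=(u_i^{q-1})_i$ and $D_u=\diag(u_i^{q-2})$. Differentiation gives
\[
D^2\phi(ru)=\frac{\ell'(r)}r\,Q,\qquad Q=(q-1)D_u+\big(k(r)-q+1\big)u^*u^{*\top}.
\]
By the Cauchy--Schwarz inequality, $\langle u^*,h\rangle^2\le\langle h,D_uh\rangle$ for all $h$. So $Q$ is positive definite if $k(r)>0$. Using $D_uu=u^*$ and $\langle u,u^*\rangle=1$, one then checks
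\[
Q^{-1}=\frac1{q-1}D_u^{-1}+\Big(\frac1{k(r)}-\frac1{q-1}\Big)uu^\top .
\]

Suppose that $\ell$ is not a multiple of $r^q$. Then $k\not\equiv q-1$, so there is $r_0$ with $k(r_0)\notin\{0,q-1\}$. Let $\bar u$ be the unit vector with equal positive coordinates. Both $D^2\phi(r_0\bar u)$ and its inverse have a non-zero $(1,2)$ entry. Let $u^\varepsilon$ be the unit vector with first coordinate $\varepsilon>0$ and all other coordinates equal and positive.

Let $e_1,e_2$ be the first two coordinate vectors and take $x=e_1+\lambda e_2$. The gradient of the norm at $x$ is a positive multiple of $x^*=e_1+\sgn(\lambda)|\lambda|^{q-1}e_2$. We now choose $v$ and $z$, writing $A=D^2\phi(z)$ and $B=D^2\phi(v)$.
\begin{itemize}
\item If $q>2$, let $z=r_0\bar u$ and $v=ru^\varepsilon$, where $r<r_0/3$ and $k(r)>0$. As $\varepsilon\to0$, the matrix $\varepsilon^{q-2}B^{-1}$ tends to a positive multiple of $e_1e_1^\top$. Since $A_{12}\ne0$, we can fix $\lambda$ with $(Ax)_1<0$.
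\item If $q<2$, let $v=r_0\bar u$ and $z=Ru^\varepsilon$, where $R>3r_0$ and $k(R)>0$. As $\varepsilon\to0$, the matrix $\varepsilon^{2-q}A$ tends to a positive multiple of $e_1e_1^\top$. Since $(B^{-1})_{21}\ne0$, we can fix $\lambda$ with $\langle x^*,B^{-1}e_1\rangle<0$.
\end{itemize}
In both cases $\langle x^*,B^{-1}Ax\rangle<0$ for small $\varepsilon$. For small $\tau>0$, the vector $y=\tau B^{-1}Ax$ therefore satisfies $\norm{x+y}_q<\norm x_q$. Apply Lemma \ref{lem:three} with the point mass at $z$, and then Lemma \ref{lem:smooth}.
\end{proof}

\subsection*{Frequent overreaction}
\noindent
Let $\phi=|\cdot|^\gamma$, so that $\sigma=(\gamma-2)/\gamma$ is constant and $|\sigma|=\sin\theta$.

\begin{lem}\label{lem:split}
Let $z_1,z_2,z_3$ be distinct points with positive masses $m_1,m_2,m_3$ that sum to one. Let $a$ minimize $F=\sum_jm_j\phi(\cdot-z_j)$. Let $\cG\subseteq\Delta(\{1,2,3\})$ be compact, convex and invariant under permutations. Let $J$ be a set of indices $i$ such that
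\begin{enumerate}[(i)]
\item $z_i\ne a$, and $\psi_i=\angle(z_i-a,\nabla F(z_i))$ satisfies $\cos\psi_i<\sin\theta$;
\item $G(i)<\overline G(i)$ for every maximizer $G\in\cG$ of $\sum_jG(j)F(z_j)$.
\end{enumerate}
Then for all small $p>0$ there is an atomic game with this $\cG$ and $\cP=\{p\}$ that has a uniquely efficient device with masses $m_j$, under which the receiver overreacts to every $i\in J$.
\end{lem}

\begin{proof}
For $i\in J$, Lemma \ref{lem:turn} shows that the minimum over unit vectors $u$ of
\begin{equation}\label{eq:sign}
\big\langle z_i-a,\,(I-\sigma S_u)\nabla F(z_i)\big\rangle
\end{equation}
is $|z_i-a|\,|\nabla F(z_i)|\,(\cos\psi_i-\sin\theta)<0$. Let $u_i$ attain it. For $i\notin J$, let $u_i$ be any unit vector. Take a cube $T$ with the $z_j$ in its interior. Let the prior put mass $m_j/2$ on each of $z_j\pm ru_j$, and let $\pi$ assign the word $j$ to this pair.

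As $(r,p)\to0$, we have $\min V\le V(z_1,z_2,z_3)\to0$. So every minimizer of $V$ has one action near each $z_j$. After relabeling, $\pi$ is the strict best reply to it, and the minimizer must equal $\aex$. Also $F_0(\aex(j))\to F(z_j)$. By (ii) and upper hemicontinuity of the set of maximizers, $G^*(i)<\overline G(i)$ for $i\in J$ and all small $(r,p)$. This means $\tau_i^*<\tbar_i$.

As $r\to0$, we have $\apool\to a$, $\nabla F_0(z_i)\to\nabla F(z_i)$ and $F_0(z_j)\to F(z_j)>0$. Fix $r$ so small that $F_j(z_j)=r^\gamma<F_0(z_j)$ for all $j$, and that \eqref{eq:sign} at $u=u_i$ stays negative with $\apool$ and $F_0$ in place of $a$ and $F$. As $p\to0$, we have $\tbar_j\to0$ and $\beta_j(\tbar_j)\to\beta_j(0)=z_j$. For small $p$, the device is therefore fully regular, strict and uniquely efficient.

By \eqref{eq:hess} and $S_u^2=I$, the inverse of $D^2F_i(z_i)$ is a positive multiple of $I-\sigma S_{u_i}$. By the implicit function theorem, $\beta_i$ is $C^1$ near $0$ with $\beta_i'(0)=-D^2F_i(z_i)^{-1}\nabla F_0(z_i)$. For $i\in J$, the function $|\beta_i(\tau)-\apool|^2$ thus has a positive derivative near $\tau=0$. Since $\tau_i^*<\tbar_i$ and $\tbar_i\to0$, the receiver overreacts to $i$ for small $p$.
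\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:often}]
In both parts we verify the assumptions of Lemma \ref{lem:split} and then apply Lemma \ref{lem:smooth}.

(a) Here $\gamma>2$ and $\theta>45^\circ$. We may assume $\varepsilon<1$. Fix $x\ne0$. By Lemma \ref{lem:turn} there is a unit vector $e$ such that $A=D^2\phi(e)$ satisfies $\angle(x,Ax)=\theta$. Let $z_1=\delta x$, $z_2=e$ and $z_3=-e$ have masses $1-\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. Put $\cG=\Delta(W)$ and $J=\{1\}$.

Since $\phi$ is $C^2$ with $D^2\phi(0)=0$, we have $\nabla F(s)=\frac\varepsilon2As+o(|s|+\delta)$. The implicit function theorem gives $a=o(\delta)$. Hence $\psi_1\to\theta$ as $\delta\to0$, and (i) holds for small $\delta$ because $\cos\theta<\sin\theta$. Furthermore, $F(z_1)\to\varepsilon/2$, while $F(z_2)$ and $F(z_3)$ have limits above $1$. So every maximizer in (ii) has $G(1)=0$. The word $1$ arrives with probability at least $(1-p)m_1$, which exceeds $1-\varepsilon$ for small $p$.

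(b) Let $z_1,z_2,z_3$ form an equilateral triangle with unit sides, and let the masses be $(3,4,5)/12$. Let $\cG$ be the disc in $\Delta(W)$ with Euclidean radius $1/3$ around the uniform distribution. Put $J=\{1,2,3\}$.

We have $F(z_j)=1-m_j$, so the unique maximizer in (ii) is $\frac13(1,1,1)+\frac1{3\sqrt2}(1,0,-1)$. Each of its coordinates is below $\overline G(i)=\frac13+\frac13\sqrt{2/3}$. This proves (ii).

With $\bar z=\sum_jm_jz_j$ we have $\nabla F(z_i)=\gamma(z_i-\bar z)$, whose direction does not depend on $\gamma$. Moreover, $\sin\theta\to1$ as $\gamma\to\infty$ and as $\gamma\to1$. For (i) it therefore suffices to show that, in both limits, $a$ converges to a point that lies on none of the three lines through $\bar z$ and a vertex. The point $a$ belongs to the triangle. For $\{i,j,l\}=\{1,2,3\}$, a point with positive barycentric coordinates $\lambda$ lies on the line through $\bar z$ and $z_i$ exactly when
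\begin{equation}\label{eq:line}
\lambda_j/\lambda_l=m_j/m_l .
\end{equation}

As $\gamma\to\infty$, the function $F^{1/\gamma}$ converges uniformly on the triangle to $\max_j|\cdot-z_j|$. So $a$ tends to the center, which violates \eqref{eq:line} because the masses are distinct.

As $\gamma\to1$, the point $a$ tends to the minimizer $a_1$ of $\sum_jm_j|\cdot-z_j|$, which is unique because the vertices are not collinear. It is not a vertex, since for every $i$
\[
|m_j(z_i-z_j)+m_l(z_i-z_l)|^2=m_j^2+m_jm_l+m_l^2\ge\tfrac{37}{144}>m_i^2 .
\]
By the first-order condition, its barycentric coordinates are proportional to $m_j/|a_1-z_j|$. If \eqref{eq:line} held, then $|a_1-z_j|=|a_1-z_l|$. In an equilateral triangle this implies $\lambda_j=\lambda_l$, and hence $m_j=m_l$, a contradiction.
\end{proof}

\begin{proof}[Calculations to Example \ref{ex}]
Take $z=(9,-13)$, $v=(3,-1)$, $x=(24,7)$ and $y=(0,-7)$. Then $|z|^2=250$ and $|v|^2=10$, so $|z|=5|v|$. From $D^2\phi(t)=10|t|^8I+80|t|^6tt^\top$ we obtain
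\[
D^2\phi(z)\,x=150\cdot250^4\,(4,-3),\qquad D^2\phi(v)\,y=42\cdot10^4\,(4,-3).
\]
Lemma \ref{lem:three} applies with the point mass at $z$ and $\tau=7\cdot5^{-10}$. The game built in its proof is the one in the example.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bauch(2023)]{Bauch}
Bauch, G. (2023). Underreaction and dynamic inconsistency in communication games under noise. arXiv:2311.12496.

\bibitem[Blume et~al.(2007)]{BBK}
Blume, A., Board, O.~J., and Kawamura, K. (2007). Noisy talk. \emph{Theoretical Economics} 2, 395--440.

\bibitem[Epstein et~al.(2010)]{ENS}
Epstein, L.~G., Noor, J., and Sandroni, A. (2010). Non-Bayesian learning. \emph{The B.E. Journal of Theoretical Economics} 10(1).

\bibitem[Gilboa and Schmeidler(1989)]{GS}
Gilboa, I. and Schmeidler, D. (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18, 141--153.

\bibitem[Gustafson(1968)]{Gustafson}
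Gustafson, K. (1968). The angle of an operator and positive operator products. \emph{Bulletin of the American Mathematical Society} 74, 488--492.

\bibitem[J\"ager et~al.(2011)]{JMR}
J\"ager, G., Metzger, L.~P., and Riedel, F. (2011). Voronoi languages: Equilibria in cheap-talk games with high-dimensional types and few signals. \emph{Games and Economic Behavior} 73, 517--537.

\bibitem[Kuwaranancharoen and Sundaram(2023)]{KS}
Kuwaranancharoen, K. and Sundaram, S. (2023). The minimizer of the sum of two strongly convex functions. arXiv:2305.13134.

\bibitem[Liskevich and Perelmuter(1995)]{LP}
Liskevich, V.~A. and Perelmuter, M.~A. (1995). Analyticity of submarkovian semigroups. \emph{Proceedings of the American Mathematical Society} 123, 1097--1104.

\bibitem[Pires(2002)]{Pires}
Pires, C.~P. (2002). A rule for updating ambiguous beliefs. \emph{Theory and Decision} 53, 137--152.

\bibitem[Strang(1962)]{Strang}
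Strang, W.~G. (1962). Eigenvalues of Jordan products. \emph{American Mathematical Monthly} 69, 37--40.

\bibitem[Zamani et~al.(2024)]{ZGH}
Zamani, M., Glineur, F., and Hendrickx, J.~M. (2024). On the set of possible minimizers of a sum of convex functions. arXiv:2403.05467.

\end{thebibliography}

\end{document}
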